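\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathds{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\title{On the dimension dependence of rounding in approximate quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ko{\ss}mann, Zeiss, Fawzi and Berta round level $n$ of the extendibility
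hierarchy for approximate quantum error correction (AQEC) to a code, losing
$\poly(d_L,d_P)/\sqrt n$ in channel fidelity. We determine how this loss scales
with the physical dimension $d_P$. For the same semi-definite program, we
construct codes that lose at most $\poly(d_L)\sqrt{d_P/n}$, and we show that
neither exponent can be improved. We also prove the bound
$17(d_Ld_P/n)^{1/6}$. Together with a matching example, it shows that the level
needed for a small fixed error is $\Theta(d_Ld_P)$ in the worst case. Our
rounding does not approximate the optimizer by a separable state. It filters the
optimizer and then replaces the remaining entanglement by shared Gaussian
randomness.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Approximate quantum error correction (AQEC) asks how well a logical system of
dimension $d_L$ can be protected from noise on a physical system of dimension
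$d_P$. See-saw iterations \cite{RW} produce codes, but do not certify them. The
hierarchy of semi-definite programs (SDPs) of Berta {\it et al.}~\cite{BBFS}
produces upper bounds, but no codes. Ko{\ss}mann, Zeiss, Fawzi and Berta
\cite[Thm.~3.1]{KZFB} connected the two. By measuring the extension systems of a
level-$n$ optimizer, they obtain a code within $\poly(d_L,d_P)/\sqrt n$ of the
SDP value. At fixed $d_L$, the prefactor in their proof can be of order
$d_P^3\sqrt{\log d_P}$, so a fixed accuracy is guaranteed only from a level of
about $d_P^6$. Since $d_P$ is exponential in the number of physical qubits, this
dependence largely decides what the guarantee is worth.

Later work on AQEC has concentrated on the decay in $n$. Ko{\ss}mann and Zeiss
\cite{KZ} study de Finetti hierarchies with fixed-point constraints. Zeiss and
Berta \cite{ZB} find the optimal rates for extensions with positive partial
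transpose (PPT), and apply them to a strengthened AQEC hierarchy at fixed
dimensions. These arguments approximate an extendible state by a separable one.
For one-sided permutation-invariant extensions, the standard bound of this kind
\cite{CKMR} needs $n\gtrsim(d_Ld_P)^2$ to be informative.

Two results come closer to the question of dimension. Jeronimo, Wu and Xu
\cite{JWX} obtain optimal dimension dependence for two-sided extensions, without
the Choi constraints that AQEC requires. For \emph{classical} messages, Ta and
Tran \cite{TT} design a different, sum-of-squares hierarchy that reaches a fixed
accuracy at a level linear in the input dimension. We treat quantum messages and
leave the SDP of \cite{KZFB} unchanged.

\subsection{Overview of results}

Our contributions are the following.

\begin{itemize}
\item \textbf{Optimal dependence on the physical dimension.} Every feasible
point of level $n$ can be rounded to a code at a loss of
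$\poly(d_L)\sqrt{d_P/n}$ (Theorem~\ref{thm:main}(b)). At fixed $d_L$, a bound of
the form $O(d_P^{a}n^{-b})$ is possible only if $b\le1/2$ and $a\ge b$
(Theorem~\ref{thm:lower}). The optimal prefactor in \cite[Thm.~3.1]{KZFB} is
therefore $\Theta(\sqrt{d_P})$.

\item \textbf{The level needed for fixed accuracy.} The loss is also at most
$17(d_Ld_P/n)^{1/6}$ (Theorem~\ref{thm:main}(a)), whereas the gap can be $1/4$
for all $n\le d_Ld_P/14$. The threshold is thus $\Theta(d_Ld_P)$, with constants
independent of both dimensions. The upper bounds carry over to every
strengthening of the hierarchy.

\item \textbf{Rounding beyond de Finetti approximation.} On some near-optimal
feasible points, the measurement-based scheme returns only useless codes until
$n\approx d_P^2$ (Section~\ref{sec:lower}). We get below this level by building
a new decoder for each sampled encoder.
\end{itemize}

Several ingredients have precedents. Taking a top eigenvector, maximizing an
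overlap and using the second-order conditions is the argmax principle of
\cite{JWX}, which is related to the reweighting of \cite{BKS}. We apply it to
matrix filters with a log-determinant barrier. Our decoders are built from
estimators of classical-shadow type \cite{HKP}. Replacing low-influence quantum
registers by Gaussians is in the spirit of the invariance principle of
\cite{QY}, and our sampling weights are regression weights as in \cite{DS}. The
lower bounds use port-based teleportation and position-based coding
\cite{IH,BK,AJW}.

Section~\ref{sec:aqec} recasts feasible points as assisted codes.
Section~\ref{sec:inner} states the main theorem and proves part (a), and
Section~\ref{sec:exact} proves part (b). Section~\ref{sec:lower} gives the lower
bounds and discusses what remains open. Appendix~\ref{app} covers very high
levels.

\section{Approximate quantum error correction (AQEC)}\label{sec:aqec}

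\subsection{Framework}

Let $2\le d_L\le d_P$ and $d\coloneqq d_Ld_P$. We write $R$ for the reference
system and $A$ for the channel input, called $\bar L$ and $\bar P$ in
\cite{KZFB}. The noise is a channel $\cN:A\to P$ with normalized Choi matrix
$C_\cN$ and Stinespring isometry $V$. Let $\Phi$ be the projector onto the
maximally entangled state, and let $\pi\coloneqq\one_R/d_L$. A code has fidelity
\[
F(\mathcal E,\mathcal D)\coloneqq
\tr\big[\Phi\,(\operatorname{id}_R\otimes\mathcal D\circ\cN\circ\mathcal E)(\Phi)\big],
\]
and $F(\cN,d_L)$ is the maximum over all codes. A \emph{feasible point of level
$n$} is an operator $\rho$ on $LP(RA)^n$ such that
\begin{enumerate}
\item[(i)] $\rho$ is a state,
\item[(ii)] $\rho$ is invariant under permutations of the $n$ copies of $RA$,
\item[(iii)] $\tr_L\rho=\one_P/d_P\otimes\rho_{(RA)^n}$,
\item[(iv)] $\tr_{A_n}\rho_{(RA)^n}=\rho_{(RA)^{n-1}}\otimes\pi$.
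\end{enumerate}
Its value is $v(\rho)\coloneqq d_P^2\tr[(\Phi_{LR_1}\otimes(C_\cN)_{A_1P})\rho]$.
The maximal value $\SDP_n^\star$ is at least $F(\cN,d_L)$ \cite{BBFS,KZFB}.

Identity factors are omitted, $\|\cdot\|$ is the operator or vector norm, and
$\|\cdot\|_2$ is the Hilbert--Schmidt norm. For a vector $\omega$, we write
$\omega_R$ for the marginal of $|\omega\rangle\langle\omega|$. If $X$ acts on
$RA$, and possibly on a further system $K$, then $\hat X\coloneqq\frac1n\sum_iX_i$
is its average over the $n$ copies of $RA$. Fix Hermitian operators
$T_0=\one,T_1,\dots,T_{d_L^2-1}$ on $R$ with $\tr[T_aT_b]=d_L\delta_{ab}$. Then
$\|T_a\|\le\sqrt{d_L}$ and $\sum_{a\ge0}T_a^2=d_L^2$. Every state $\varrho$ on
$R$ satisfies
\[
\chi(\varrho)^2\coloneqq d_L^{-1}\|d_L\varrho-\one\|_2^2=\sum_{a\ge1}\tr[\varrho T_a]^2.
\]

\subsection{Feasible points as assisted codes}

A \emph{decoder operator} on $RPK$ is an $M\ge0$ with $\tr_RM=\one/d_L$. These
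are the operators $(\operatorname{id}_R\otimes\mathcal D^\dagger)(\Phi)$ for
channels $\mathcal D:PK\to L$. In particular, $M\le\one$. We put
$\bar M\coloneqq\cN^\dagger(M)$, which acts on $RAK$.

\begin{lemma}\label{lem:assisted}
For every feasible $\rho$, there are a state $\psi$ on $(RA)^nK$ with
$\psi_{R^n}=\pi^{\otimes n}$ and a decoder operator $M$ on $RPK$ such that
$v(\rho)=\tr[\psi\hat{\bar M}]$. Conversely, if
$\psi_{(RA)^n}=\sigma^{\otimes n}$ with $\sigma_R=\pi$, then
$\tr[\psi\hat{\bar M}]$ is the value of a feasible point for every decoder
operator $M$.
\end{lemma}

\begin{proof}
The transpose $\rho^T$ is also feasible. Let $\psi$ purify $\rho^T_{(RA)^n}$.
Conditions (ii) and (iv) give $\psi_{R^n}=\pi^{\otimes n}$. By (iii),
$\Phi_{PP'}\otimes\psi$ purifies $\tr_L\rho^T$. Hence
$\rho^T=\mathcal D(\Phi_{PP'}\otimes\psi)$ for a channel $\mathcal D:P'K\to L$.
The formula for $v(\rho)$ follows from (ii) and the identity
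$d_P^2\tr_{AP}[C_\cN^T(X_A\otimes\Phi_{PP'})]=\cN(X)_{P'}$. For the converse,
symmetrize $\mathcal D(\Phi_{PP'}\otimes\psi)^T$ over the copies.
\end{proof}

Thus one of $n$ encoder outputs, chosen at random, is sent through the noise. The
decoder holds side information $K$, but is not told which output was chosen.

We will specify a code by a vector $\phi$ on $RA$ and an ancilla, with
$\phi_R\le\pi$, and a contraction $U$ from $P$ to $L$ and an ancilla. They define
trace non-increasing maps. Completing these to channels gives a code with
\begin{equation}\label{eq:code}
F(\mathcal E,\mathcal D)\ge\|\Phi_{RL}UV\phi\|^2.
\end{equation}

To obtain such contractions, let $R'$ be a copy of $R$, and let $\Omega$ append
the vector $\sqrt{d_L}\sum_i|i\rangle_L|i\rangle_{R'}$. An operator written next
to $\Omega$ acts on $R'$ in place of $R$. Then
\begin{equation}\label{eq:Omega}
\|\Omega\|=d_L,\qquad \Omega^\dagger X\Omega=d_L\tr_RX,\qquad
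\|\Phi_{RL}B\Omega\,\xi\|=\|B\xi\|.
\end{equation}
In particular, $M^{1/2}\Omega$ is an isometry for every decoder operator $M$.

\begin{lemma}\label{lem:repair}
Let $\omega$ be a vector with $d_L\omega_R\le d_L\varrho+\beta$, where $\varrho$
is a state and $\beta\ge0$. Put
$\omega'\coloneqq(1+\beta)^{-1/2}\max\{1,d_L\varrho\}^{-1/2}\omega$. Then
$\omega'_R\le\pi$, and
$\langle\omega'|Y|\omega'\rangle\ge\langle\omega|Y|\omega\rangle-\beta-\chi(\varrho)$
for all $0\le Y\le\one$.
\end{lemma}

\begin{proof}
The first claim is immediate. The vector $\omega''=(1+\beta)^{-1/2}\omega$ has
norm at most one, and passing from $\omega$ to $\omega''$ costs at most $\beta$.
Summing over the eigenvalues $x\ge1$ of $d_L\varrho$ gives
$\|\omega'-\omega''\|^2\le d_L^{-1}\sum_x(\sqrt x-1)^2\le\chi(\varrho)^2/4$.
Passing from $\omega''$ to $\omega'$ costs at most $2\|\omega'-\omega''\|$.
\end{proof}

\section{Inner bounds}\label{sec:inner}

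\subsection{Rounding to inner points}

\begin{theorem}[Inner bounds]\label{thm:main}
From every feasible point $\rho$ of level $n$, one can construct a random code
for which $v(\rho)-\EE F(\mathcal E,\mathcal D)$ is at most each of
\[
\text{\rm(a)}\ \ 17\Big(\frac{d_Ld_P}{n}\Big)^{1/6},\qquad
\text{\rm(b)}\ \ \poly(d_L)\sqrt{\frac{d_P}{n}},\qquad
\text{\rm(c)}\ \ \frac{\sqrt2\,d_L}{\sqrt n}+\frac{(d_Ld_P)^2}{n}.
\]
In particular, these quantities bound $\SDP_n^\star-F(\cN,d_L)$.
\end{theorem}

The Choi matrices of the random code form an inner point in the sense of
\cite{KZFB}. We give one construction for each bound, and one uses the
construction whose bound is smallest. Parts (a) and (b) are the new results.
Part (c) follows from a standard de Finetti argument, and we need it only for
$n>d^3$.

\subsection{Filtering the extension}

We first trade the $n$ copies for a single register $C$ of dimension $d$, on
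which the decoder depends only weakly. For an operator $X$ acting on $C$ and
other systems, set
\[
\|X\|_c\coloneqq\|\tr_C[X^\dagger X]\|^{1/2},\qquad \|X\|_r\coloneqq\|X^\dagger\|_c .
\]
The partial trace is not normalized. If $Z$ does not act on $C$, then
$\|YXZ\|_c\le\|Y\|\|X\|_c\|Z\|$ and $\|ZXY\|_r\le\|Z\|\|X\|_r\|Y\|$.

\begin{proposition}[Filtering]\label{prop:filter}
Let $\delta,\mu>0$, and suppose that $t\coloneqq1/(n\delta)$ satisfies
$td\le1/2$. From a feasible point of value $v$, one obtains a vector $\omega$ on
$RAC$, decoder operators $M_0$ on $RP$ and $M=M_0+M_1$ on $RPC$, a state
$\varrho_R$, and a number $\gamma>0$ such that
\begin{enumerate}
\item[(F1)] $\tr_CM_1^2\le\delta M_0$ and $\|M_1\Omega\|_r^2\le\delta$,
\item[(F2)] $\langle\omega|\bar M|\omega\rangle\ge v+\mu\gamma^2/2-8\mu d_L^2/n$,
\item[(F3)] $d_L\omega_R\le d_L\varrho_R+3td$ and $\chi(\varrho_R)\le\gamma$,
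\item[(F4)] $(\tr_C[Q_aM_1])^2\le2\gamma^2M_0$ for all $a\ge0$, where
$Q_a\coloneqq\tr_{RA}[T_a|\omega\rangle\langle\omega|]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\psi$ and a decoder operator $D$ on $RPK$ from Lemma~\ref{lem:assisted}.
Let $\Psi$ be a top eigenvector of
\[
H\coloneqq\hat{\bar D}-\mu\sum_{a\ge1}\hat T_a^2,
\]
with eigenvalue $\lambda$. Since $\tr[\psi\hat T_a^2]=1/n$ for $a\ge1$, we have
$\lambda\ge v-\mu d_L^2/n$.

\emph{The filter.} Over invertible operators $G$ on $RA$ with $\|G\|<1$, maximize
\begin{equation}\label{eq:potential}
\log\|G^{\otimes n}\Psi\|^2+\delta^{-1}\log\det(G^\dagger G)
+\delta^{-1}\log\det(\one-G^\dagger G).
\end{equation}
This function tends to $-\infty$ at the boundary and depends only on
$G^\dagger G$. It therefore has a maximizer $G>0$. Put $\sigma=G^2$ and
$\Psi_G=G^{\otimes n}\Psi/\|G^{\otimes n}\Psi\|$. Let $\varrho_{RAK}$ be the
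average of the $n$ marginals of $\Psi_G$ on $R_iA_iK$, and let
$\varrho=\varrho_{RA}$. For any operator $Y$ on $RA$, write
$y(Y)\coloneqq(\hat Y-\tr[\varrho Y])\Psi_G$.

Evaluate \eqref{eq:potential} at $(\one+zY)G$ for complex $z$. At $z=0$, the
derivative $\partial_z$ vanishes and $\partial_z\partial_{\bar z}$ is
non-positive. These conditions read
\begin{align*}
n\tr[\varrho Y]+\delta^{-1}\tr Y&=\delta^{-1}\tr[\sigma(\one-\sigma)^{-1}Y],\\
n^2\|y(Y)\|^2&\le\delta^{-1}\tr[\sigma(\one-\sigma)^{-1}Y^\dagger(\one-\sigma)^{-1}Y].
\end{align*}
For the second line, we used that $\log|\det(\one+zY)|^2$ is harmonic, and that
$\one+G(\one-\sigma)^{-1}G=(\one-\sigma)^{-1}$. With
$\tau\coloneqq\varrho+2t\one$, the first line gives
$\sigma=\one-t\tau^{-1}\ge1/2$. In an eigenbasis of $\tau$, the second line then
gives
\begin{equation}\label{eq:cov}
\|y(Y)\|^2\le\delta\sum_{k,l}\tau_k\tau_l|Y_{kl}|^2.
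\end{equation}

Suppose that $|Y_{kl}|\le t\,|(T_a)_{kl}|/\min\{\tau_k,\tau_l\}$ for all $k,l$.
Since $\tau\ge2t$, \eqref{eq:cov} yields
\begin{equation}\label{eq:small}
\|y(Y)\|^2\le e_a^2\coloneqq\tr[\tau T_a^2]/n,
\qquad\text{and}\qquad \sum_{a\ge0}e_a^2\le2d_L^2/n .
\end{equation}
This applies to $Y=GT_aG^{-1}-T_a$ and to its adjoint, because
$|G_k/G_l-1|\le|\sigma_k-\sigma_l|$. With $c\coloneqq(G+G^{-1})/2$, it also
applies to $Y=cT_ac-T_a$, because
\begin{equation}\label{eq:c}
0\le c^2-\one=\frac{(\one-\sigma)^2}{4\sigma}\le\frac t{4\tau}.
\end{equation}

\emph{Compression to $C$.} Put $\tau_{RAK}=\varrho_{RAK}+2t\one\otimes\varrho_K$.
Define a unital completely positive map $\Lambda$, from operators on $K$ to
operators on $C=\mathbb C^d$, by
\[
\Lambda(Z)_{kl}\coloneqq(\tau_k\tau_l)^{-1/2}\tr[\tau_{RAK}(|k\rangle\langle l|\otimes Z)].
\]
Set $\omega=\sum_kc_k\sqrt{\tau_k}\,|k\rangle_{RA}|k\rangle_C$, $M=\Lambda(D)$ and
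$M_0=\tr_K[D\varrho_K]$. Then $M$ and $M_0$ are decoder operators, and
\begin{equation}\label{eq:transfer}
\langle\omega|X\otimes\Lambda(Z)|\omega\rangle=\tr[\tau_{RAK}(cXc\otimes Z)].
\end{equation}

Let $D$ act on $K$ and a fresh copy of $RP$. The blocks of $M_1=M-M_0$ are then
\[
(M_1)_{kl}=\langle\Psi_G|D|y_{kl}\rangle,\qquad
y_{kl}\coloneqq(\tau_k\tau_l)^{-1/2}y(|k\rangle\langle l|).
\]
Inequality \eqref{eq:cov} says that $\sum_{kl}|y_{kl}\rangle\langle y_{kl}|\le\delta$.
Therefore
\[
\tr_CM_1^2\le\delta\langle\Psi_G|D^2|\Psi_G\rangle\le\delta M_0,\qquad
\tr_C[M_1\Omega\Omega^\dagger M_1]\le
\delta\langle\Psi_G|D\Omega\Omega^\dagger D|\Psi_G\rangle\le\delta,
\]
which is (F1).

Put $\gamma_0^2=\sum_{a\ge1}\|\hat T_a\Psi_G\|^2$ and
$\gamma^2=\gamma_0^2+2d_L^2/n$. Then $\chi(\varrho_R)\le\gamma_0$. By
\eqref{eq:c}, we have $\omega_{RA}=c^2\tau\le\varrho+3t$, and (F3) follows. By
\eqref{eq:transfer}, $\tr_C[Q_aM_1]=\langle\Psi_G|D|y(cT_ac)\rangle$. By
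\eqref{eq:small}, $\|y(cT_ac)\|\le\gamma_0+e_a\le\sqrt2\gamma$. This gives (F4).

\emph{The value.} The eigenvalue equation gives
$\lambda=\operatorname{Re}\langle\Psi_G|G^{\otimes n}H(G^{-1})^{\otimes n}|\Psi_G\rangle$.
With $c'=(G-G^{-1})/2$, the Hermitian part of $G\bar DG^{-1}$ is
$c\bar Dc-c'\bar Dc'\le c\bar Dc$. Since $\varrho_{RAK}\le\tau_{RAK}$,
\eqref{eq:transfer} shows that the first term of $H$ contributes at most
$\langle\omega|\bar M|\omega\rangle$.

For the penalty, let $Y=GT_aG^{-1}-T_a$. Since $G$ commutes with $\varrho$, we
have $\tr[\varrho Y]=0$. Hence \eqref{eq:small} gives
\[
\operatorname{Re}\langle\Psi_G|(\hat T_a+\hat Y)^2|\Psi_G\rangle
\ge\|\hat T_a\Psi_G\|^2-2e_a\|\hat T_a\Psi_G\|-e_a^2
\ge\tfrac12\|\hat T_a\Psi_G\|^2-3e_a^2.
\]
Summing over $a\ge1$, we obtain
$\lambda\le\langle\omega|\bar M|\omega\rangle-\mu(\gamma^2/2-7d_L^2/n)$. This
proves (F2).
\end{proof}

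\subsection{Gaussian sampling}

Next we replace $C$ by shared randomness. Let $g=(g_1,\dots,g_m)$ consist of
independent standard complex Gaussian vectors in $C$, so that
$\EE|g_j\rangle\langle g_j|=\one$. Given weights $w_j(g)\ge0$, define
\begin{equation}\label{eq:JS}
(J\xi)(g)\coloneqq\frac1{\sqrt m}\sum_{j=1}^m\sqrt{w_j}\,\langle g_j|\xi\rangle\otimes|j\rangle,
\qquad
S(X)\coloneqq\sum_{j=1}^m\big(\langle g_j|X|g_j\rangle-\tr_CX\big).
\end{equation}
The inner products are taken on $C$ only. Thus $J$ maps vectors to square
integrable random vectors, and it intertwines all operators that do not act on
$C$. Random operators such as $S(X)$ act on random vectors pointwise in $g$.

\begin{lemma}\label{lem:gauss}
If all $w_j\le w$, then $E\coloneqq S(X)J-JX$ satisfies
$E^\dagger E\le w(m+1)\tr_C[X^\dagger X]$. If all $w_j=1$, then $J$ is an
isometry and $J^\dagger E=0$.
\end{lemma}

\begin{proof}
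Write $X=\sum X_{kl}\otimes|k\rangle\langle l|$, $\xi=\sum\xi_p\otimes|p\rangle$
and $z=g_1$. Then
\[
S(X)\langle z|\xi\rangle-\langle z|X\xi\rangle
=\sum_{k,l,p}\Big(h_{klp}+\sum_{j\ge2}(\bar g_{j,k}g_{j,l}-\delta_{kl})\bar z_p\Big)X_{kl}\xi_p,
\]
where $h_{klp}=\bar z_k\bar z_pz_l-\delta_{kl}\bar z_p-\delta_{pl}\bar z_k$. By
Wick's formula, the term containing $h$ and the $m-1$ terms indexed by $j$ are
orthogonal to each other and to every $\bar z_q$. Moreover,
\[
\EE[\bar h_{k'l'p'}h_{klp}]=\delta_{ll'}(\delta_{kk'}\delta_{pp'}+\delta_{kp'}\delta_{pk'}).
\]
Let $\Sigma=\sum_{k,l,p}\|X_{kl}\xi_p\|^2=\langle\xi|\tr_C[X^\dagger X]|\xi\rangle$.
The first term has second moment at most $2\Sigma$, and each of the others has
second moment $\Sigma$. The same holds with any $g_j$ in place of $g_1$.
Averaging over $j$ proves the lemma.
\end{proof}

We apply the lemma to a square root of the decoder operator. Fix $s_0>0$, and
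for $s\ge s_0$ put
\[
B_s=M(M+s)^{-1},\qquad B_{0,s}=M_0(M_0+s)^{-1},\qquad B_{1,s}=B_s-B_{0,s},
\qquad b_s=M_0^{1/2}(M_0+s)^{-1}.
\]
Let $B$, $B_0$ and $B_1$ be the columns with these entries. They map into
$L^2([s_0,\infty))$ tensored with the original space, and the extra factor is
part of the decoder's ancilla. Integration in $s$ gives
\begin{equation}\label{eq:root}
M-s_0\le B^\dagger B=\frac{M^2}{M+s_0}\le M,\qquad
\int b_s^2\,ds\le\one,\qquad
\|b_s\|\le\min\Big\{\frac1{2\sqrt s},\frac1s\Big\}.
\end{equation}
The resolvent identity gives
\begin{equation}\label{eq:resolvent}
B_{1,s}=s(M+s)^{-1}M_1(M_0+s)^{-1}=(M_0+s)^{-1}M_1(\one-B_s).
\end{equation}
In particular, $\tr_CM_1^2\le\delta M_0$ implies $\tr_CB_{1,s}^2\le\delta b_s^2$.

\subsection{A bound that is uniform in both dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\eps=(d/n)^{1/6}$. We may assume $\eps\le1/17$. Apply
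Proposition~\ref{prop:filter} with $\delta=\eps^5$ and $\mu=\sqrt n/(4d_L)$, so
that $td=\eps$. Then apply Lemma~\ref{lem:repair}. Since
$\mu\gamma^2/2-\gamma\ge-1/(2\mu)$, we obtain a vector $\omega$ with
$\omega_R\le\pi$ and
\[
\langle\omega|\bar M|\omega\rangle\ge v-3\eps-4d_L/\sqrt n\ge v-4\eps .
\]

\emph{Spreading the input.} Let $\Pi$ project onto the eigenspaces of $\omega_A$
with eigenvalue above $1/(\eps d_L)$. Its rank is $r\le\eps d_L$. We have
$\Pi\omega_{RA}\Pi\le r\,\pi\otimes\Pi$ and $\tr[\Pi\bar M_0]=r/d_L$. Hence
$\langle\omega|\Pi\bar M_0\Pi|\omega\rangle\le\eps^2$. By the Kadison--Schwarz
inequality and (F1),
\[
\|\Pi\bar M_1\Pi\|^2\le\tr[\Pi\,\cN^\dagger(M_1^2)]\le\delta\tr[\Pi\bar M_0]\le\eps^6.
\]
Thus $\|\bar M^{1/2}\Pi\omega\|\le\frac32\eps$. After replacing $\omega$ by
$(\one-\Pi)\omega$, we have
\begin{equation}\label{eq:spread}
\omega_R\le\pi,\qquad\|\omega_A\|\le\frac1{\eps d_L},\qquad
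\langle\omega|\bar M|\omega\rangle\ge v-7\eps.
\end{equation}

\emph{The decoder.} Take $s_0=\eps$, and put $W=B\Omega$, $W_0=B_0\Omega$ and
$W_1=B_1\Omega$. By \eqref{eq:Omega} and \eqref{eq:root}, $W$ is a contraction
with $\|\Phi WV\omega\|^2\ge v-8\eps$. Since $\Omega^\dagger M_0\Omega=\one$,
\eqref{eq:resolvent} gives $\|B_{1,s}\Omega\|_c\le\sqrt\delta/s$. The second
expression in \eqref{eq:resolvent}, together with (F1) and
$\|B_s\Omega\|\le1/(2\sqrt s)$, gives
\[
\|B_{1,s}\Omega\|_r\le\frac{\|M_1\Omega\|_r}s+\sqrt\delta\,\|b_s\|\|B_s\Omega\|
\le\frac{5\sqrt\delta}{4s}.
\]
For either norm, the squared norm of a column is at most the integral of the
squared norms of its entries. Hence both $\|W_1\|_c^2$ and $\|W_1\|_r^2$ are at
most $\frac{25}{16}\eps^4$.

Use \eqref{eq:JS} with $m=\lceil\eps^{-2}\rceil$ and all $w_j=1$. Define
\begin{equation}\label{eq:dilation}
W(g)=W_0+S(W_1),\qquad
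\sX=\begin{pmatrix}0&W^\dagger\\W&0\end{pmatrix},\qquad
\sX(g)=\begin{pmatrix}0&W(g)^\dagger\\W(g)&0\end{pmatrix}.
\end{equation}
Lemma~\ref{lem:gauss} gives $J^\dagger\sX(g)J=\sX$ and
$J^\dagger\sX(g)^2J\le\sX^2+\eta^2$, where $\eta=\frac43\eps$. We have
$(J^\dagger|Y|J)^2\le J^\dagger Y^2J$ for Hermitian $Y$, and the square root is
operator monotone. Consequently,
\[
\one\pm\sX\le J^\dagger|\one\pm\sX(g)|J\le\one\pm\sX+\eta .
\]
Let $\clip(x)=\frac12(|1+x|-|1-x|)$. It follows that
$\|J^\dagger\clip(\sX(g))J-\sX\|\le\eta/2$. Since $\clip(x)^2\le x^2$, we also
get $\|(\one-JJ^\dagger)\clip(\sX(g))J\|^2\le\eta+\eta^2$. The lower left block
$U$ of $\clip(\sX(g))$ is therefore a random contraction with
\begin{equation}\label{eq:U}
\|J^\dagger UJ-W\|\le\eta/2,\qquad\|J^\dagger U(\one-JJ^\dagger)\|^2\le\eta+\eta^2.
\end{equation}

\emph{The encoder.} Let $\phi=J\omega$ and
$\Delta=d_L(\phi_R-\omega_R)\ge-\one$. Then $\Delta=S(T)$ for
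$T=d_L\omega_{RC}/m$. Since $\|\omega_{RC}\|=\|\omega_A\|$, \eqref{eq:spread}
gives $0\le T\le\eps$ and $\tr_CT^2\le\eps/m$. By Lemma~\ref{lem:gauss}, we have
$J^\dagger\Delta J=T$ and $J^\dagger\Delta^2J\le3\eps$.

Put $u=(\one+\Delta/2)^{-1}$. Then $d_L(u\phi)_R\le u^2(\one+\Delta)\le\one$, so
$u\phi$ defines an encoder. The inequalities $(u-\one)^2\le\Delta^2$ and
$0\le u-\one+\Delta/2\le\Delta^2/2$ give
\begin{equation}\label{eq:u}
\|J^\dagger uJ-\one\|\le\tfrac32\eps,\qquad\|(\one-JJ^\dagger)uJ\|^2\le3\eps .
\end{equation}

Insert $JJ^\dagger+(\one-JJ^\dagger)$ between $U$ and $u$. By \eqref{eq:U} and
\eqref{eq:u},
\[
\|J^\dagger UuJ-W\|\le\tfrac32\eps+\tfrac12\eta+\sqrt{3\eps(\eta+\eta^2)}\le\tfrac92\eps .
\]
By \eqref{eq:code}, the code given by $u\phi$ and $U$ satisfies
\[
\EE F\ge\|\Phi UuJV\omega\|^2\ge\|\Phi J^\dagger UuJV\omega\|^2
\ge\|\Phi WV\omega\|^2-9\eps\ge v-17\eps.\qedhere
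\]
\end{proof}

\section{Sampling with exact Choi constraints}\label{sec:exact}

To prove Theorem~\ref{thm:main}(b), we must bring the cost of sampling down to
order $\delta$. We therefore sample encoders that need no normalization, and we
keep the decoder close to an isometry. In this section, $\lesssim$ and $O(\cdot)$
hide factors polynomial in $d_L$, except in Lemma~\ref{lem:weights}, where the
constants are absolute. We set
\[
\delta\coloneqq\sqrt{d/n},\qquad\text{and assume}\quad 1/d\le\delta\le1/d_L^2 .
\]
If $\delta>1/d_L^2$, then (b) is trivial. If $\delta<1/d$, then $n>d^3$, and (b)
follows from (c).

\subsection{Removing the correlation with the reference}

\begin{lemma}\label{lem:nosignal}
From a feasible point of value $v$, one obtains a finite-dimensional system $C$,
a vector $\omega$ on $RAC$, and decoder operators $M_0$ and $M=M_0+M_1$ with
\[
\omega_R=\pi,\qquad\tr_CM_1^2\le2\delta M_0,\qquad
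\langle\omega|\bar M|\omega\rangle\ge v-O(\delta).
\]
Moreover, $\tr_C[QM_1]=0$ for all $Q$ in the real span $\cQ$ of the operators
$\tr_{RA}[T_a|\omega\rangle\langle\omega|]$, $a\ge0$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:filter} with $\mu=n\delta$, and note that
$td=\delta$. Put
\[
\kappa=6\delta+3d_L^3\gamma/\sqrt\delta,\qquad\sigma'=(1+\kappa)\pi-\omega_R .
\]
By (F3), $\sigma'\ge\kappa\pi/2$. Let $\omega'$ be the canonical purification of
$\sigma'$ on $RC'$, tensored with a fixed unit vector of $A$. The vector
$\omega^+=(\omega\oplus\omega')/\sqrt{1+\kappa}$ on $RA(C\oplus C')$ has marginal
$\pi$ on $R$.

The operators
$Q_a'=\tr_{RA}[T_a|\omega'\rangle\langle\omega'|]=(\sqrt{\sigma'}T_a\sqrt{\sigma'})^T$
have the dual basis $Y_a=(\sigma'^{-1/2}T_a\sigma'^{-1/2})^T/d_L$, and
$\|Y_a\|\le2\sqrt{d_L}/\kappa$. Define
\[
M_1'\coloneqq-\sum_{a\ge0}\tr_C[Q_aM_1]\otimes Y_a .
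\]
Then $\tr_{C'}[Q_a'M_1']=-\tr_C[Q_aM_1]$ and $\tr_RM_1'=0$. By (F4),
\[
M_1'^2\le8d_L^5\gamma^2\kappa^{-2}M_0\le\delta M_0/d_L .
\]
Hence $\tr_{C'}M_1'^2\le\delta M_0$, and
$M_0+M_1'\ge M_0-\sqrt{\delta M_0}\ge-\delta$. Put
\[
M_0^+=(1-d_L^2\delta)M_0+\delta\one,\qquad M_1^+=(1-d_L^2\delta)(M_1\oplus M_1').
\]
Both $M_0^+$ and $M_0^++M_1^+$ are decoder operators. Together with $\omega^+$,
they have all the claimed properties apart from the bound on the value, which we
now check. By (F2), the block $C$ alone contributes at least
\[
v+\frac{\mu\gamma^2}2-\frac{8\mu d_L^2}n-\kappa-d_L^2\delta
\ge v-O(\delta)-\frac{9d_L^6}{2\mu\delta}.
\]
Finally, $1/(\mu\delta)=1/d\le\delta$.
\end{proof}

\subsection{Balanced weights}

The next lemma reweights the Gaussian vectors so that prescribed linear
constraints hold in every sample. We write $\bar w=\frac1m\sum_jw_j$, and
$\cQ^\perp$ for the Hilbert--Schmidt orthogonal complement of $\cQ$.

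\begin{lemma}\label{lem:weights}
Let $\cQ$ be a real space of Hermitian operators on $C$, of dimension $p\ge1$.
There are $m=O(p^6)$, weights $0\le w_j(g)\le3$, and a linear,
adjoint-preserving map $S'$ from $\cQ^\perp$ to random variables with the
following properties.
\begin{enumerate}
\item[(a)] The map $J$ is an isometry, $\EE\bar w=1$, and
$\frac1m\sum_jw_j\langle g_j|Q|g_j\rangle=\bar w\tr Q$ for all $g$ and $Q\in\cQ$.
\item[(b)] Let $X$ act on $C$ and other systems, with $\tr_C[QX]=0$ for all
$Q\in\cQ$, and apply $S'$ to the factor $C$. Then $E\coloneqq S'(X)J-JX$
satisfies $J^\dagger E=0$ and $E^\dagger E\le12(m+1)\tr_C[X^\dagger X]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be Hermitian with $\|Y\|_2=1$. Each of the variables
$y_j=\langle g_j|Y|g_j\rangle-\tr Y$ and $S(Y)/\sqrt m$ is a linear combination
of independent centred exponential variables. It has mean $0$, variance $1$, and
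fourth moment at most $9$. By H\"older's inequality, its first absolute moment
is at least $1/3$.

Let $\alpha_j\in\mathbb R^p$ collect the variables $y_j$ belonging to an
orthonormal basis of $\cQ$. Put $\bar\alpha=\frac1m\sum_j\alpha_j$ and
$\Sigma=\frac1m\sum_j\alpha_j\alpha_j^T$. Call $g$ \emph{good} if
\[
\Sigma\ge\tfrac12,\qquad\|\bar\alpha\|\le\tfrac12m^{-1/3},\qquad
\max_j\|\alpha_j\|\le m^{1/3},
\]
and \emph{bad} otherwise. We have $\EE\|\Sigma-\one\|_2^2\le9p^2/m$,
$\EE\|\bar\alpha\|^2=p/m$ and $\EE\|\alpha_j\|^4\le9p^2$. By Markov's inequality,
$\Pr[\text{bad}]\le49p^2m^{-1/3}$.

Put $u_j=1-\alpha_j^T\Sigma^{-1}\bar\alpha\in[0,2]$ for good $g$, and $u_j=0$ for
bad $g$. Then $\sum_ju_j\alpha_j=0$. Define
\[
\Gamma_0=\frac1m\sum_j(|g_j\rangle\langle g_j|-\one),\qquad
\Gamma'=\frac1m\sum_ju_j(|g_j\rangle\langle g_j|-\one)\in\cQ^\perp .
\]
For Hermitian $Y\in\cQ^\perp$ with $\|Y\|_2=1$, we have
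\[
\tr[Y(\Gamma_0-\Gamma')]=\one_{\rm bad}\,\frac{S(Y)}m
+\one_{\rm good}\Big(\frac1m\sum_jy_j\alpha_j\Big)^T\Sigma^{-1}\bar\alpha .
\]
Since $\EE[y_j\alpha_j]=0$, the vector in parentheses has second moment at most
$9p/m$. Fix a small absolute constant $\theta\le1/12$. For a suitable
$m=O(p^6)$, we obtain
\begin{equation}\label{eq:close}
\sqrt m\,\big\|\tr[Y(\Gamma_0-\Gamma')]\big\|_{L^2}
\le\sqrt3\Pr[\text{bad}]^{1/4}+3\sqrt p\,m^{-1/3}\le\theta,
\end{equation}
and also $1-\theta\le\EE\frac1m\sum_ju_j\le1$.

By \eqref{eq:close}, $\|\EE\Gamma'\|_2\le\theta/\sqrt m$ and
$\EE|\tr[Y\Gamma']|\ge1/(4\sqrt m)$. The compact convex set
$\{\EE[h\Gamma']:|h(g)|\le4\theta\}$ lies in the Hermitian part of $\cQ^\perp$.
Its support function is at least $\theta/\sqrt m$ in every unit direction, so it
contains $-\EE\Gamma'$. Choose such an $h$. Let $w_j$ be $(1+h)u_j$, rescaled so
that $\EE\bar w=1$. Then
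\[
\Gamma\coloneqq\frac1m\sum_jw_j(|g_j\rangle\langle g_j|-\one)
\]
lies in $\cQ^\perp$ and has mean zero. Every scalar random variable $f$ satisfies
$J^\dagger fJ=\EE[f(\Gamma+\bar w\one)]$. This proves (a).

We have $w_j=(1+O(\theta))u_j$ uniformly, with a factor independent of $j$. Hence
\eqref{eq:close} holds for $\Gamma$ with $O(\theta)$ in place of $\theta$. Also,
$\EE[S(Y)\Gamma_0]=Y$ and $\|S(Y)\|_{L^2}=\sqrt m\|Y\|_2$. By Cauchy--Schwarz,
the map $\mathcal C(Y)=\EE[S(Y)\Gamma]$ on $\cQ^\perp$ is within $O(\theta)$ of
the identity. For small $\theta$, we thus have $w_j\le3$ and
$\|\mathcal C^{-1}\|\le2$ with respect to $\|\cdot\|_2$. Define
\[
S'(Y)\coloneqq S(\mathcal C^{-1}Y)-\EE[\bar w\,S(\mathcal C^{-1}Y)].
\]
Then $J^\dagger S'(Y)J=Y$, so $J^\dagger E=0$. With $X'=\mathcal C^{-1}X$, it
follows that $E=(\one-JJ^\dagger)(S(X')J-JX')$. Now apply Lemma~\ref{lem:gauss}
and $\tr_C[X'^\dagger X']\le4\tr_C[X^\dagger X]$.
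\end{proof}

\subsection{An almost isometric decoder}

Take $\omega$, $M$ and $\cQ$ from Lemma~\ref{lem:nosignal}, and form $B$ with
$s_0=\delta$. Although $M_1$ is orthogonal to $\cQ$, the operator $B_1$ need not
be. We show that projecting it changes little. Let $q_1,\dots,q_p$ be an
orthonormal basis of $\cQ$, where $p\le d_L^2$, and put
\[
B[q]\coloneqq\tr_C[qB_1],\qquad B'\coloneqq B-\sum_iB[q_i]\otimes q_i .
\]

\begin{lemma}\label{lem:projected}
We have $\|B'^\dagger B'-M\|\lesssim\delta$ and $\|B_s'\|\lesssim1/(1+s)$.
Moreover, $B_1'\coloneqq B'-B_0$ satisfies $\tr_CB_{1,s}'^2\le2\delta b_s^2$, and
$\tr_C[QB_1']=0$ for all $Q\in\cQ$.
\end{lemma}

\begin{proof}
The operator $B_1'$ is the orthogonal projection of $B_1$ onto $\cQ^\perp$ in the
factor $C$. The last two claims thus follow from \eqref{eq:resolvent}. Expanding
\eqref{eq:resolvent} once more gives
\[
B_{1,s}=(M_0+s)^{-1}\big[sM_1-M_1s(M+s)^{-1}M_1\big](M_0+s)^{-1}.
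\]
Let $q$ be one of the $q_i$. The linear term does not contribute to $B[q]$,
because $\tr_C[qM_1]=0$. Since $\|q\|\le1$, the operator
$\tr_C[qM_1s(M+s)^{-1}M_1]$ lies between $\pm2\delta M_0$. Hence
$B_s[q]=b_sZ_sb_s$ with $\|Z_s\|\le2\delta$. As $s\ge\delta$, \eqref{eq:root}
gives the bound on $\|B_s'\|$. It also gives
\[
\|B[q]\|^2\le\int_\delta^\infty\frac{\delta^2}{4s^2}\,ds\le\delta,\qquad
\|B_0^\dagger B[q]\|=\Big\|\int B_{0,s}b_sZ_sb_s\,ds\Big\|\le2\delta,
\]
where the second estimate uses the operator Cauchy--Schwarz inequality.

Expanding a vector in an eigenbasis of $q$ shows that
$\|X(\one\otimes q)\|\le\|X\|_c\|q\|_2$ for every $X$. Therefore
\[
\|B_1^\dagger(B[q]\otimes q)\|\le\int_\delta^\infty\sqrt{\frac\delta{2s}}\,\frac\delta{2s}\,ds\le\delta.
\]
These three estimates give $\|B'^\dagger B'-B^\dagger B\|\lesssim\delta$, and
\eqref{eq:root} completes the proof.
\end{proof}

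\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:weights} to $\cQ$, so that $m\lesssim1$. By part (a) of that
lemma, $\phi=J\omega$ satisfies $\phi_R=\bar w\pi$. We sample $g$ with density
$\bar w$ relative to the Gaussian measure, and use the encoder
$\phi/\sqrt{\bar w}$.

Put $W=B'\Omega$, $W_1=B_1'\Omega$ and $W(g)=B_0\Omega+S'(W_1)$. The decoder is
the contraction
\[
U\coloneqq2W(g)\big(\one+W(g)^\dagger W(g)\big)^{-1}.
\]
Let $\xi=V\omega$ and $\zeta=\Phi W\xi$. By \eqref{eq:code},
\begin{equation}\label{eq:final}
\EE F\ge\|\Phi UJ\xi\|^2\ge2\operatorname{Re}\langle J\zeta|UJ\xi\rangle-\|\zeta\|^2 .
\end{equation}
Lemma~\ref{lem:projected} and \eqref{eq:Omega} give $W^\dagger W=\one+O(\delta)$
and $\|\zeta\|^2\ge v-O(\delta)$. It remains to show that
$\langle J\zeta|UJ\xi\rangle=\|\zeta\|^2+O(\delta)$.

Form $\sX$ and $\sX(g)$ from $W$ and $W(g)$ as in \eqref{eq:dilation}. Put
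$E=\sX(g)J-J\sX$, $\sR=(\sX-\mathrm i)^{-1}$ and
$\sR(g)=(\sX(g)-\mathrm i)^{-1}$. Since $J^\dagger E=0$, two applications of the
resolvent identity give
\[
J^\dagger\sR(g)J=\sR+\sR E^\dagger\sR(g)E\sR .
\]
The lower left block of $2\sR(g)$ is $U$. That of $2\sR$ is
$2W(\one+W^\dagger W)^{-1}=W+O(\delta)$. As $\|\sR(g)\|\le1$, it suffices to
prove
\begin{equation}\label{eq:two}
\|E\sR(\xi,0)\|\lesssim\sqrt\delta,\qquad\|E\sR^\dagger(0,\zeta)\|\lesssim\sqrt\delta .
\end{equation}

Lemma~\ref{lem:projected} and \eqref{eq:root} give $\|W_1\|_c^2\lesssim\delta$
and $\|W_{1,s}\|_r^2\lesssim\delta/s$. For a pair $(x,z)$ with $z=(z_s)_s$,
Lemma~\ref{lem:weights}(b) and the triangle inequality therefore yield
\[
\|E(x,z)\|\lesssim\sqrt\delta\Big(\|x\|+\int_\delta^\infty\frac{\|z_s\|}{\sqrt s}\,ds\Big).
\]
Both vectors in \eqref{eq:two} have $\|x\|\lesssim1$. Up to a phase, their second
components are
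\[
W(\one+W^\dagger W)^{-1}\xi\qquad\text{and}\qquad
\Phi W\xi-W(\one+W^\dagger W)^{-1}W^\dagger\zeta .
\]
By Lemma~\ref{lem:projected}, both satisfy $\|z_s\|\lesssim1/(1+s)$. The integral
is thus $O(1)$, which proves \eqref{eq:two}. With \eqref{eq:final}, we conclude
that $\EE F\ge v-O(\delta)$.
\end{proof}

\section{Limits of the hierarchy}\label{sec:lower}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $2\le d_L\le d_P$.
\begin{enumerate}
\item[(a)] There is a channel with $\SDP_n^\star-F(\cN,d_L)\ge1/4$ for all
$n\le d_Ld_P/14$.
\item[(b)] There is a channel with
$\SDP_n^\star-F(\cN,d_L)\ge(8d_L^3n)^{-1/2}$ for all $n\ge d_L/2$.
\item[(c)] Strengthen {\rm(iv)} to the non-signaling condition
$\tr_{A_n}\rho=\rho_{LP(RA)^{n-1}}\otimes\pi$. There is still a channel with gap
at least $1/4$ for all $n\le\frac14\lfloor d_P/d_L^2\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
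We construct feasible points using Lemma~\ref{lem:assisted}.

(a) Put $q=\lfloor d_L/2\rfloor$ and $r=\lfloor d_P/q\rfloor\ge2$. Let $\cN$ be
the pinching onto $r$ blocks of dimension $q$ and, if necessary, one smaller
block. For any code, $\mathcal D\circ\cN\circ\mathcal E$ has Kraus operators $Z$
of rank at most $q$. They satisfy $|\tr Z|^2\le q\tr[Z^\dagger Z]$, so
$F(\cN,d_L)\le q/d_L\le1/2$.

Let $R_i$ be maximally entangled with a register $K_i'$. Let $A_i$ be maximally
entangled with a register $K_i''$ on the span of the $r$ full blocks. If $A_i$ is
sent, the state of $PK_1''\cdots K_n''$ is $\sigma_i=\Pi_i/\tr\Pi_i$. Here
$\Pi_i$ projects $PK_i''$ onto the span of the $r$ blockwise maximally entangled
vectors. For $j\ne i$, we have $\tr[\sigma_i\Pi_j]=1/(rq^2)$.

Put $\Sigma=\sum_j\Pi_j$. The decoder performs the measurement with elements
$\Sigma^{-1/2}\Pi_j\Sigma^{-1/2}$, and outputs $K_j'$ on outcome $j$. By the
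Cauchy--Schwarz and Jensen inequalities, it finds $i$ with probability
\begin{equation}\label{eq:pgm}
\frac{\tr[(\Pi_i\Sigma^{-1/2}\Pi_i)^2]}{\tr\Pi_i}\ge\tr[\sigma_i\Sigma^{-1/2}]^2
\ge\frac1{\tr[\sigma_i\Sigma]}\ge\frac1{1+n/(rq^2)} .
\end{equation}
Since $rq\ge\frac23d_P$ and $q\ge d_L/3$, this exceeds $3/4$ for $n\le d/14$.

(b) Let $\cN$ have a constant output, so that $F(\cN,d_L)=1/d_L^2$. Let $R^n$
carry a uniformly random string of basis states, and let $K$ hold a copy of the
string. Let $N_0$ and $N_1$ count the symbols $0$ and $1$. The decoder prepares
the more frequent of these two symbols. The value is
\[
\frac{\EE\max\{N_0,N_1\}}{nd_L}=\frac1{d_L^2}+\frac{\EE|N_0-N_1|}{2nd_L}.
\]
With $u=2n/d_L\ge1$, the difference $N_0-N_1$ has second moment $u$ and fourth
moment at most $4u^2$. H\"older's inequality gives $\EE|N_0-N_1|\ge\sqrt u/2$.

(c) The completely dephasing channel has $F(\cN,d_L)\le1/2$, as in (a). Give
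copy $i$ an independent uniform tag from a set of size
$r=\lfloor d_P/d_L^2\rfloor$, and store all tags in $K$. Each copy teleports its
input into $K$, and writes its tag and Bell outcome into $A_i$. The state is a
product over the copies, and $R_i$ is independent of $K$ once $A_i$ is traced
out. The stronger condition therefore holds. The decoder completes the
teleportation for a copy that has the received tag. It picks the right copy with
probability at least $1-n/r\ge3/4$.
\end{proof}

The construction in (a) also shows why a new rounding is needed. Take the
identity channel, with $q=d_P$ and $r=1$. By \eqref{eq:pgm}, the feasible point
has value at least $1-n/d_P^2$, so it is nearly optimal for $n\ll d_P^2$. Its
marginal on $(RA)^n$ is maximally mixed. Conditioning one copy on measurements of
the others, as in \cite{KZFB}, thus returns the completely depolarizing encoder,
whose fidelity is $1/d_L^2$.

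\subsection{Practical considerations}

The rounding for parts (a) and (b) of Theorem~\ref{thm:main} has three stages.
\begin{enumerate}
\item Extract the assisted decoder from a solution of the SDP, and compute a top
eigenvector of $H$.
\item Maximize \eqref{eq:potential}. Only the first- and second-order conditions
are used, so a local maximum suffices.
\item Sample Gaussian vectors and form the encoder and decoder.
\end{enumerate}
The theorem concerns the level of the hierarchy, and we make no claim about the
running time of these stages. The dimension of the channel output does not enter
any of the upper bounds.

We have not optimized the polynomial in Theorem~\ref{thm:main}(b), and we do not
expect the exponent $1/6$ in (a) to be sharp. Whether the gap is always
$O(\sqrt{d_Ld_P/n})$ with an absolute constant remains open.
Theorem~\ref{thm:lower}(b) concerns the hierarchy of \cite{KZFB}. Stronger
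hierarchies, such as that of \cite{ZB}, can converge faster in $n$ at fixed
dimensions, and Theorem~\ref{thm:main} complements such rates.

\begin{thebibliography}{99}

\bibitem{AJW} A.~Anshu, R.~Jain and N.~A.~Warsi, \emph{Building blocks for
communication over noisy quantum networks}, IEEE Trans. Inf. Theory 65 (2019).

\bibitem{BKS} B.~Barak, P.~K.~Kothari and D.~Steurer, \emph{Quantum
entanglement, sum of squares, and the log rank conjecture}, STOC 2017.

\bibitem{BK} S.~Beigi and R.~K\"onig, \emph{Simplified instantaneous non-local
quantum computation with applications to position-based cryptography}, New J.
Phys. 13, 093036 (2011).

\bibitem{BBFS} M.~Berta, F.~Borderi, O.~Fawzi and V.~B.~Scholz,
\emph{Semidefinite programming hierarchies for constrained bilinear
optimization}, Math. Program. 194, 781 (2022).

\bibitem{CKMR} M.~Christandl, R.~K\"onig, G.~Mitchison and R.~Renner,
\emph{One-and-a-half quantum de Finetti theorems}, Commun. Math. Phys. 273, 473
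(2007).

\bibitem{DS} J.-C.~Deville and C.-E.~S\"arndal, \emph{Calibration estimators in
survey sampling}, J. Amer. Statist. Assoc. 87, 376 (1992).

\bibitem{HKP} H.-Y.~Huang, R.~Kueng and J.~Preskill, \emph{Predicting many
properties of a quantum system from very few measurements}, Nat. Phys. 16, 1050
(2020).

\bibitem{IH} S.~Ishizaka and T.~Hiroshima, \emph{Asymptotic teleportation scheme
as a universal programmable quantum processor}, Phys. Rev. Lett. 101, 240501
(2008).

\bibitem{JWX} F.~G.~Jeronimo, P.~Wu and H.~Xu, \emph{Optimal quantum de Finetti
theorems via argmax rounding}, arXiv:2608.02590.

\bibitem{KZ} G.~Ko{\ss}mann and J.~A.~Zeiss, \emph{Fixed points in de Finetti
hierarchies}, arXiv:2607.23689.

\bibitem{KZFB} G.~Ko{\ss}mann, J.~A.~Zeiss, O.~Fawzi and M.~Berta, \emph{On
approximate quantum error correction for symmetric noise}, arXiv:2507.12326.

\bibitem{NOP} M.~Navascu\'es, M.~Owari and M.~B.~Plenio, \emph{Power of
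symmetric extensions for entanglement detection}, Phys. Rev. A 80, 052306 (2009).

\bibitem{QY} M.~Qin and P.~Yao, \emph{Nonlocal games with noisy maximally
entangled states are decidable}, arXiv:2108.09140.

\bibitem{RW} M.~Reimpell and R.~F.~Werner, \emph{Iterative optimization of
quantum error correcting codes}, Phys. Rev. Lett. 94, 080501 (2005).

\bibitem{TT} H.~Ta and H.~A.~Tran, \emph{A sum-of-squares hierarchy with
quadratic convergence for quantum channel coding}, arXiv:2609.09629.

\bibitem{ZB} J.~A.~Zeiss and M.~Berta, \emph{The power of PPT in quantum de
Finetti theorems}, arXiv:2612.25029.

\end{thebibliography}

\appendix

\section{Rounding at very high levels}\label{app}

We combine the coherent-state measurement of \cite{CKMR,NOP} with
Lemma~\ref{lem:repair}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $\psi$ and $M$ from Lemma~\ref{lem:assisted}, and average $\psi$ over
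permutations of the copies. Its canonical purification lies in
$\operatorname{Sym}^n(\mathbb C^N)\otimes KK'$, where $N=d^2$. Write
$\langle\cdot\rangle$ for expectations in this purification.

Measure the symmetric subspace with the operators
$\binom{n+N-1}{n}|\varphi\rangle\langle\varphi|^{\otimes n}d\varphi$, where
$d\varphi$ is the uniform measure on unit vectors. Let $\kappa_\varphi$ be the
conditional state of $K$. Then $M_\varphi=\tr_K[M\kappa_\varphi]$ is a decoder
operator.

The integral of $|\varphi\rangle\langle\varphi|^{\otimes k}$ is the normalized
projector onto the symmetric subspace. Taking $k=n+1$ gives
\[
\EE\langle\varphi|\bar M_\varphi|\varphi\rangle
=\frac{n\,v(\rho)+\langle\tr_{\mathbb C^N}\bar M\rangle}{n+N}\ge v(\rho)-\frac Nn .
\]
Taking $k=n+2$ gives, for traceless Hermitian $Y$ on $\mathbb C^N$,
\[
\EE\langle\varphi|Y|\varphi\rangle^2
=\frac{n(n-1)\langle Y_1Y_2\rangle+2n\langle Y_1^2\rangle+\tr Y^2}{(n+N)(n+N+1)} .
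\]
For $Y=T_a$ with $a\ge1$, the numerator equals $2n+N$, because
$\psi_{R^n}=\pi^{\otimes n}$. Hence $\EE\chi(\varphi_R)^2\le2d_L^2/n$.
Lemma~\ref{lem:repair} with $\beta=0$ turns each $\varphi$ into an encoder, at an
expected cost of at most $\sqrt2\,d_L/\sqrt n$.
\end{proof}

\end{document}
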